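# A polynomial-time algorithm for sailing speed optimization with a shared fleet and weekly berth windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A container shipping line must divide its fleet among weekly services and choose a speed for every leg. Wang and Wang (2016) solved this problem to additive error $\epsilon$ in polynomial time, assuming that ports are always available and that each transit time limit concerns a single service. We remove the first assumption and relax the second. Each port call may have any number of weekly berth windows, each with its own convex tariff. The feasible schedules then form a nonconvex set. We prove that, on any time grid, the optimal cost of a service is nevertheless convex in its number of ships. This leads to a polynomial-time algorithm that is exact on a binary-encoded time grid with rational costs, and $\epsilon$-optimal in continuous time with a running time polynomial in $\log(1/\epsilon)$. If transit time limits may also cross $\kappa$ transshipment links, the running time is a polynomial times a function of $\kappa$ alone. For unrestricted $\kappa$ the problem is strongly NP-hard.

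**Keywords:** Containership, Sailing speed, Berth window, Transshipment, Submodular function, Polynomial-time algorithm

## 1. Introduction

We consider a shipping line that operates weekly services with a common fleet. An extra ship lengthens the round trip of a service by one week. This saves fuel, but it adds a charter cost, slows the cargo, and leaves one ship fewer for the other services.

Wang and Wang (2016) gave a polynomial-time algorithm that balances these effects to within an additive error $\epsilon$. It searches for a common marginal value of a ship, and it rests on two facts. A service with a given number of ships is a convex program, and the optimal value of that program is convex in the number of ships.

Their arguments for both facts require a ship to be able to berth at any time. In practice a terminal offers certain periods of the week, possibly at different prices. The average of two feasible schedules may then miss every available period. Their model also confines each transit time limit to one service, so it does not cover transshipped cargo.

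We call the weekly berth windows and tariffs of a port call its *calendar*. Our contributions are as follows.

(1) We prove that, on any time grid, the optimal cost of a service is convex in its number of ships for all calendars and transit time limits. For independent services in a feasible instance, calendars force at most $N-|R|$ ships to be reassigned, where $N$ counts port calls and $|R|$ counts services.

(2) We extend the polynomial-time guarantee of Wang and Wang (2016) to arbitrary calendars and to convex leg costs that can be evaluated efficiently. The number of nonconvex single-service problems solved is $O(|R|\log(2+N))$, whatever the fleet size and the accuracy.

(3) We allow any number of transit time limits across $\kappa$ transshipment links, with running time $2^{O(\kappa^2\log(2+\kappa))}$ times a polynomial. Some exponential dependence on $\kappa$ is necessary under the Exponential Time Hypothesis.

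## 2. Literature Review

Ronen (2011) chose the speed of one service by enumerating its number of ships. Wang (2016) gave a pseudo-polynomial algorithm for services that share a fleet. Wang and Wang (2016), the work closest to ours, added transit time limits and obtained a polynomial algorithm.

Their model can also be solved by combining two general methods. The fleet problem is a separable convex resource allocation problem (Frederickson and Johnson, 1982; Hochbaum, 1994). The problem for one service is a convex dual network flow problem (Ahuja et al., 2003). We use both methods and claim no novelty for their combination when there are no calendars.

Speed optimization along a path with one time window per port has efficient algorithms (Hvattum et al., 2013; He et al., 2017). Wang et al. (2014) formulated liner scheduling with weekly port windows as a nonconvex mixed-integer program. Wang et al. (2015) treated a single route by enumerating the number of ships and applying dynamic programming to a discretized space-time network. That approach is pseudo-polynomial in the fleet size and the time resolution. Reinhardt et al. (2020) studied speed optimization for liner networks under business constraints. We know of no earlier polynomial bound for the combination of weekly windows, port-to-port transit time limits and a shared fleet.

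Our model uses the event and activity language of periodic scheduling (Serafini and Ukovich, 1989). That problem is NP-hard in general, and Lindner and Reisch (2022) studied its parameterized complexity.

Several ideas in our proofs come from other fields. The convexity theorem is a counterpart of the convexity of the minimal average action in Aubry–Mather theory (Aubry and Le Daeron, 1983; Mather, 1991). Its proof uses monotone rearrangement on a circle, as in Delon et al. (2010). The exchange arguments follow the pattern of proximity theorems in discrete convex optimization (Hochbaum and Shanthikumar, 1990; Murota, 2003). We choose windows by using the fact that partial minimization preserves submodularity (Topkis, 1978), which Han et al. (2022) applied to Markov random fields with indicator variables.

## 3. Problem Description

Time is measured in *ticks*. All time data are integers written in binary, so a tick may be arbitrarily short. We use the following notation.

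**Sets**

| | |
|---|---|
| $V$ | Ship types |
| $R$, $R_v$ | All services, and those that use type $v$ |
| $I$ | Port calls; service $r$ has $n_r$ of them, and $N=\sum_r n_r$ |
| $A$ | Activities, described below |

**Parameters**

| | |
|---|---|
| $P$ | Number of ticks in a week |
| $M_v$ | Number of ships of type $v$; $M=\sum_v M_v$ |
| $c_v$ | Weekly charter cost of a ship of type $v$ |
| $\kappa$ | Number of transshipment links |
| $K_i$ | Number of weekly windows of call $i$, with $K_i\ge1$ |

**Decision variables**

| | |
|---|---|
| $x_i$ | Time at which a reference ship of the service starts call $i$ |
| $m_r$ | Number of ships on service $r$ |
| $w_\ell$ | Integer week offset of link $\ell$ |
| $z$ | The integer vector $(m,w)$ |

The windows of call $i$ are closed subintervals of $[0,P]$, each ending no later than the next begins. Each carries a convex tariff. Windows and tariffs repeat every week. Let $p_i(x_i)$ be the lowest tariff among the windows that contain $x_i$, and $+\infty$ if there is none. Thus $p_i$ has period $P$, but it need not be convex or continuous.

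An activity $e$ runs from a call $i(e)$ to a call $j(e)$, possibly the same one. For a given integer vector $\gamma_e$, its duration is

$$\tau_e(x,z)=x_{j(e)}-x_{i(e)}+P\,\gamma_e\cdot z. \tag{1}$$

It has finite bounds $l_e\le u_e$ and a convex cost $f_e$ on $[l_e,u_e]$. The model is

$$[\mathrm P]\qquad \min_{x,\ z\text{ integer}}\ \sum_{e\in A} f_e(\tau_e(x,z))+\sum_{i\in I}p_i(x_i) \tag{2}$$

subject to

$$l_e\le\tau_e(x,z)\le u_e\quad(e\in A),\qquad\sum_{r\in R_v}m_r\le M_v\quad(v\in V). \tag{3}$$

A feasible solution must also have every $p_i(x_i)$ finite. In the *discrete version* $x$ is integer, and in the *continuous version* it is real.

Activities express the requirements of the shipping line as follows.

- **Legs.** A leg from call $i$ to the next call $j$ has duration $x_j-x_i$, plus $Pm_r$ if it is the last leg of service $r$. The sailing time $t$ is this duration less the fixed port time at $i$. The bounds impose a minimum sailing time and a duration of at most $PM_v$. The cost may be the usual fuel and inventory cost $\alpha aL^{1+b}t^{-b}+ht$.
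- **Round trips.** An activity with duration $\tau=Pm_r$, bounds $[0,PM_v]$ and cost $c_v\tau/P$ carries the charter cost.
- **Links.** A link $\ell$ from call $i$ to call $j$ has duration $x_j-x_i+Pw_\ell$, the connection time of transshipped cargo.
- **Cargo routes.** A sum of durations of consecutive legs and links again has the form (1). It may be given a transit time limit, a convex delay cost, or both.

A service is *linked* if it contains an end of a link, and *isolated* otherwise. The proofs use only the following assumptions.

**(A1)** An activity with an end on an isolated service $r$ has both ends on $r$ and involves no component of $z$ except $m_r$. No other activity involves this $m_r$.

**(A2)** Every component $z_k$ is bounded through an activity of duration $Pz_k$. For $m_r$ this is the round trip.

**(A3)** The input includes a number $W$ that bounds the sum, over all terms of (2), of their largest finite absolute values. In the discrete version, costs and tariffs have rational values computable in polynomial time. In the continuous version, they have a given Lipschitz constant $\Lambda$. They can also be evaluated at rational points to error $\eta$, in time polynomial in the encoding lengths and $\log(1/\eta)$.

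For the four kinds of activity above, (A1) holds automatically. Suitable bounds on $w_\ell$ lose nothing, because each service can be shifted by whole weeks to start in $[0,P)$. The power-law costs satisfy the continuous form of (A3) when minimum sailing times are positive and the exponents $b$ are bounded by a constant.

Both models of Wang and Wang (2016) are obtained by taking $\kappa=0$ and giving every call the single window $[0,P]$ with zero tariff.

In our main result, "polynomial" refers to the input length and, in the continuous version, also to $\log(1/\epsilon)$, where $0<\epsilon<1$.

**Theorem 1.** *Under (A1)–(A3), a deterministic algorithm finds a feasible solution of [P] or correctly reports that none exists. The solution is optimal in the discrete version, and within $\epsilon$ of the optimal cost in the continuous version.*

*(i) If $\kappa=0$, the running time is polynomial. The algorithm solves $O(|R|\log(2+M/|R|))$ single-service problems without calendars and $O(|R|\log(2+N))$ with calendars.*

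*(ii) In general, the running time is $2^{O(\kappa^2\log(2+\kappa))}$ times a polynomial whose degree does not depend on $\kappa$.*

We work with the discrete version until Section 5.5.

## 4. Properties of the optimal cost with given numbers of ships

### 4.1. Definitions

We first replace the activity bounds by penalties. Put $\Omega=2W+1$. Extend each $f_e$ to all integers by letting it increase by $\Omega$ per tick of distance from $[l_e,u_e]$. Successive differences inside the interval have absolute value at most $2W$, so the extension is convex.

A solution that respects all windows and activity bounds costs at most $W$. One that violates a bound costs at least $\Omega-W>W$. The penalized problem therefore has the same optimal solutions as [P] when [P] is feasible, and its optimal value exceeds $W$ otherwise.

**Definition 1.** A *block* is either one isolated service or the set of all linked services. Within a block, $x$ and $z$ denote only the variables of that block. With sums restricted to the block, put

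$$F^0(x,z)=\sum_e f_e(\tau_e(x,z)),\qquad F(x,z)=F^0(x,z)+\sum_i p_i(x_i),$$

$$\Phi^0(z)=\min_x F^0(x,z),\qquad \Phi(z)=\min_x F(x,z).$$

For an isolated service $r$ we write $C_r^0(m_r)$ and $C_r(m_r)$ for these minima.

Both minima are finite and attained for every integer $z$. Indeed, every call has a window, and below any cost level there are only finitely many possible durations and residues of $x$ modulo $P$.

We repeatedly use the following property of a convex function $f$ on the integers:

$$f(s-\delta)+f(s'+\delta)\le f(s)+f(s')\quad\text{if $\delta$ lies between $0$ and $s-s'$.} \tag{4}$$

### 4.2. Convexity under weekly calendars

We need a substitute for averaging that preserves times of the week.

**Definition 2.** Let $x^1,\dots,x^q$ be integers. Arrange all numbers $x^s+kP$, with $1\le s\le q$ and $k\in\mathbb Z$, in nondecreasing order with multiplicity. Any $q$ consecutive terms have the same multiset of residues modulo $P$ as the original list. Advancing these terms by one position increases their sum by $P$. Hence exactly one position gives the sum $\sum_s x^s$. The terms in that position form the *balanced list*

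$$\bar x^1\le\dots\le\bar x^q\le\bar x^1+P.$$

Two rules follow directly from the definition. Adding a constant to every $x^s$ adds it to every $\bar x^s$. Replacing $x^s$ by $x^s+Pk^s$, where the integers $k^s$ have integer mean $k$, adds $Pk$ to every $\bar x^s$.

**Lemma 1.** *For integer lists $(x^s)$ and $(y^s)$ of length $q$, and any convex $f:\mathbb Z\to\mathbb R\cup\{+\infty\}$,*

$$\sum_{s=1}^q f(\bar y^s-\bar x^s)\le\sum_{s=1}^q f(y^s-x^s).$$

*Proof.* First let $f(t)=t^+=\max\{t,0\}$. For $a=0,\dots,P-1$, define $h_a(\xi)=\lfloor(\xi+a)/P\rfloor$. These functions are nondecreasing, and they sum to $\xi$ at every integer $\xi$. Therefore

$$(\zeta-\xi)^+=\sum_{a=0}^{P-1}\bigl(h_a(\zeta)-h_a(\xi)\bigr)^+\qquad(\xi,\zeta\in\mathbb Z). \tag{5}$$

Fix $a$. The function $h_a(\xi)-\xi/P$ has period $P$, and balancing preserves residues and sums. Hence it preserves $X=\sum_s h_a(x^s)$ and $Y=\sum_s h_a(y^s)$.

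The integers $h_a(\bar x^s)$ are nondecreasing in $s$ and differ from one another by at most one. It follows that $h_a(\bar x^s)=\lfloor(X+s-1)/q\rfloor$, and likewise $h_a(\bar y^s)=\lfloor(Y+s-1)/q\rfloor$. The differences $h_a(\bar y^s)-h_a(\bar x^s)$ are thus all nonnegative or all nonpositive, so

$$\sum_s\bigl(h_a(\bar y^s)-h_a(\bar x^s)\bigr)^+=(Y-X)^+\le\sum_s\bigl(h_a(y^s)-h_a(x^s)\bigr)^+.$$

Summing over $a$ and using (5) proves the claim for $t^+$. Adding an integer $c$ to every $x^s$ proves it for $(t-c)^+$. Affine functions give equality, so it also holds for $(c-t)^+$.

In particular, every $\bar y^s-\bar x^s$ lies between the smallest and the largest of the numbers $y^s-x^s$. If the right side of the lemma is finite, then $f$ is finite on this interval. There it is an affine function plus a nonnegative combination of functions $(t-c)^+$, which completes the proof. □

**Theorem 2.** *Let $z,z^1,\dots,z^q$ be integer vectors for a block, with $z=\sum_s\lambda_sz^s$, $\lambda_s\ge0$ and $\sum_s\lambda_s=1$. Then*

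$$\Phi(z)\le\sum_s\lambda_s\Phi(z^s).$$

*The same holds for $\Phi^0$.*

*Proof.* The weights that represent $z$ form a rational polytope, and the right side is smallest at one of its vertices. We may therefore assume that the weights are rational. By repeating vectors, we may assume that all equal $1/q$.

Let $x^s$ attain $\Phi(z^s)$. Balance the list $x_i^1,\dots,x_i^q$ separately for each call $i$. This gives $q$ schedules $\bar x^s$. Residues are preserved, so

$$\sum_s p_i(\bar x_i^s)=\sum_s p_i(x_i^s).$$

Consider an activity $e$ from $i$ to $j$, and put $y^s=x_j^s+P\gamma_e\cdot z^s$. The integers $\gamma_e\cdot z^s$ have integer mean $\gamma_e\cdot z$. Hence $\bar y^s=\bar x_j^s+P\gamma_e\cdot z$, and Lemma 1 gives

$$\sum_s f_e(\tau_e(\bar x^s,z))\le\sum_s f_e(\tau_e(x^s,z^s)).$$

Adding over calls and activities yields $q\Phi(z)\le\sum_sF(\bar x^s,z)\le\sum_s\Phi(z^s)$. For $\Phi^0$, take every $p_i$ to be zero. □

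**Corollary 1.** *For every isolated service $r$ and every integer $m$,*

$$2C_r(m)\le C_r(m-1)+C_r(m+1),$$

*and likewise for $C_r^0$.*

Lemma 1 permits infinite values, so these statements also hold with hard activity bounds in place of penalties.

### 4.3. Distance from the solution without calendars

The next two lemmas move calls by whole weeks, which never changes a tariff.

**Lemma 2.** *Consider a block with $n$ calls. Fix $z$, and let $x^0$ minimize $F^0(\cdot,z)$. Then some minimizer $x$ of $F(\cdot,z)$ satisfies $x_i^0\le x_i<x_i^0+nP$ for all $i$.*

*Proof.* Write $d=x-x^0$. Shifting all calls by a week does not change $F$, so there are minimizers with $0\le\min_i d_i<P$. Among them choose one with the smallest $\sum_i d_i$.

Suppose that $\max_i d_i\ge nP$. Then two consecutive values in the sorted list of the $d_i$ differ by more than $P$. Let $\chi$ be the indicator vector of the calls above this gap.

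For an activity from $i$ to $j$, the number $P(\chi_j-\chi_i)$ lies between $0$ and $d_j-d_i$. By (4) and periodicity,

$$F(x-P\chi,z)+F^0(x^0+P\chi,z)\le F(x,z)+F^0(x^0,z).$$

Since $x^0$ minimizes $F^0$, the schedule $x-P\chi$ also minimizes $F$. It has the same $\min_i d_i$ and a smaller $\sum_i d_i$, a contradiction. □

**Lemma 3.** *If service $r$ is isolated and $m-m'\ge n_r$, then*

$$C_r(m-1)+C_r^0(m'+1)\le C_r(m)+C_r^0(m').$$

*The inequality also holds with $C_r$ and $C_r^0$ interchanged.*

*Proof.* Let $x$ and $x'$ attain the two values on the right, and put $D=m-m'$. Place the $n_r$ numbers $x_i-x_i'$ on a circle of length $PD$. Some gap between cyclically consecutive points has length at least $PD/n_r\ge P$. If $a$ is the point that ends this gap, we can write

$$x_i-x_i'=a+PDk_i+\rho_i,\qquad k_i\in\mathbb Z,\quad 0\le\rho_i\le P(D-1).$$

Use the schedule $x-Pk$ with $m-1$ ships, and the schedule $x'+Pk$ with $m'+1$ ships. Tariffs do not change.

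For an activity $e$ from $i$ to $j$, let $g=k_j-k_i+\gamma_e$, where $\gamma_e$ is the coefficient of $m_r$. Its duration falls by $Pg$ in the first schedule and rises by $Pg$ in the second. Before the change, the two durations differed by

$$\Delta=PDg+\rho_j-\rho_i.$$

If $g\ge1$, then $\Delta-Pg\ge P(D-1)(g-1)\ge0$. If $g\le-1$, then $\Delta\le Pg$ by symmetry. Thus $Pg$ always lies between $0$ and $\Delta$. Applying (4) to every activity proves the inequality. The argument does not depend on which of the two schedules pays the tariffs. □

**Definition 3.** Let $S_v$ consist of the isolated services of type $v$ and a dummy service that holds unused ships. The dummy has $C_r=C_r^0=0$ and $n_r=1$. For an integer $\mu\ge0$, define

$$[\mathrm P(v,\mu)]\qquad\Psi_v(\mu)=\min\Bigl\{\sum_{r\in S_v}C_r(m_r):\ \sum_{r\in S_v}m_r=\mu,\ m_r\in\mathbb Z_+\Bigr\}.$$

Let $[\mathrm P^0(v,\mu)]$ be the same problem with $C_r^0$ in place of $C_r$.

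**Theorem 3.** *For every optimal solution $m^0$ of $[\mathrm P^0(v,\mu)]$, there is an optimal solution $m$ of $[\mathrm P(v,\mu)]$ with*

$$\sum_{r\in S_v}(m_r-m_r^0)^+=\sum_{r\in S_v}(m_r^0-m_r)^+\le\sum_{r\in S_v}(n_r-1).$$

*Proof.* The equality holds because both allocations have total $\mu$. Choose an optimal $m$ that minimizes $\|m-m^0\|_1$.

Suppose that $m_r-m_r^0\ge n_r$ and $m_s^0-m_s\ge n_s$ for some $r$ and $s$. Move one ship from $r$ to $s$ in $m$, and one from $s$ to $r$ in $m^0$. Both allocations stay feasible. By Lemma 3, which is trivial for the dummy, the sum of their two objective values does not increase. The value of the second allocation cannot decrease. Hence the first is again optimal and is closer to $m^0$, a contradiction.

So either $m_r-m_r^0\le n_r-1$ for all $r$, or $m_r^0-m_r\le n_r-1$ for all $r$. Either case gives the bound. □

When $\kappa=0$, the bounds for all ship types add up to $N-|R|$.

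## 5. An algorithm to solve [P]

### 5.1. Known procedures

We use four published results.

**(T1)** A sum of convex functions of single variables and of differences of two variables can be minimized exactly over an integer box. The numbers of operations and function evaluations are polynomial in the numbers of variables and terms and in the logarithm of the box width (Ahuja et al., 2003).

**(T2)** A finite submodular function on a product of chains can be minimized with numbers of operations and evaluations polynomial in the total length of the chains. This is minimization over the ring family of unions of initial segments (Grötschel et al., 1988; Schrijver, 2000).

**(T3)** A sum of $s$ univariate convex functions can be minimized over nonnegative integers with total $\mu$ in polynomial time, using $O(s\log(2+\mu/s))$ evaluations (Frederickson and Johnson, 1982; Hochbaum, 1994).

**(T4)** Let $\Theta$ be defined on the integer points of a ball of radius $\rho\ge2$ in $\mathbb R^d$. It is *discrete convic* if, for points in its domain, the conditions

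$$y'=y+\sum_s a_s(y-y^s),\qquad a_s\ge0,\qquad\Theta(y^s)\le\Theta(y)$$

imply $\Theta(y')\ge\Theta(y)$. Such a function can be minimized with $2^{O(d^2\log(2+d))}\log\rho$ comparisons of its values and $2^{O(d^2\log(2+d))}\,\mathrm{poly}(\log\rho)$ further bit operations (Veselov et al., 2020).

### 5.2. Choosing the berth windows

**Lemma 4.** *For any block and any integer $z$, the values $\Phi^0(z)$ and $\Phi(z)$, and schedules that attain them, can be computed in time polynomial in the lengths of the input and of $z$.*

*Proof.* Let the block have $n$ calls. A minimizer of $F^0(\cdot,z)$ costs at most $F^0(0,z)$. Each of its durations is therefore within $(F^0(0,z)+W)/\Omega$ of the interval $[l_e,u_e]$. Each connected component of the activity graph can be translated so that one of its calls is at time zero. Thus a minimizer $x^0$ lies in a computable box of polynomial encoding length, and (T1) finds one.

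By Lemma 2 we may restrict $x_i$ to $[x_i^0,x_i^0+nP)$. Split the admissible integers in this range into *pieces*. Each window endpoint is one piece, and the integers of the range that lie in the interior of a window form another. After discarding empty and repeated pieces, we have disjoint integer intervals

$$J_{i1}<J_{i2}<\dots<J_{ik_i},\qquad 1\le k_i=O(nK_i).$$

The function $p_i$ is finite and convex on each piece. For a choice of pieces $\sigma\in\prod_i\{1,\dots,k_i\}$, put

$$G(\sigma)=\min\{F(x,z):\ x_i\in J_{i\sigma_i}\text{ for all }i\}.$$

This value is finite because of the penalties, and (T1) computes it.

We show that $G$ is submodular. Let $x$ and $x'$ attain $G(\sigma)$ and $G(\sigma')$, and let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. The pieces are ordered, so $x\wedge x'$ uses the pieces $\sigma\wedge\sigma'$, and $x\vee x'$ uses the pieces $\sigma\vee\sigma'$. The total tariff of the two schedules is unchanged.

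For each activity, the two new durations have the same sum as the old ones and lie between them. The latter holds because $\wedge$ and $\vee$ preserve every inequality $x_j-x_i\le c$ that both schedules satisfy. By (4),

$$G(\sigma\wedge\sigma')+G(\sigma\vee\sigma')\le G(\sigma)+G(\sigma').$$

Hence (T2) finds $\min_\sigma G(\sigma)=\Phi(z)$, and (T1) supplies the schedule. □

### 5.3. Allocating ships to isolated services

**Algorithm 1: Solving $[\mathrm P(v,\mu)]$**

**Step 1.** Solve $[\mathrm P^0(v,\mu)]$ by (T3), evaluating $C_r^0$ by Lemma 4. Denote the solution by $m^0$.

**Step 2.** Give $\max\{0,m_r^0-N\}$ ships to each $r\in S_v$.

**Step 3.** Allocate the remaining ships by (T3), now with the costs $C_r$, evaluated by Lemma 4. Return the allocation and its schedules.

**Lemma 5.** *Algorithm 1 solves $[\mathrm P(v,\mu)]$ in polynomial time. With $s=|S_v|$, it evaluates the functions $C_r^0$ a total of $O(s\log(2+\mu/s))$ times, and the functions $C_r$ a total of $O(s\log(2+N))$ times.*

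*Proof.* Corollary 1 justifies both uses of (T3). By Theorem 3, some optimal allocation respects the lower bounds set in Step 2. At most $sN$ ships remain for Step 3. The counts now follow from (T3), and the running time from Lemma 4. □

**Remark 1.** Without calendars, Step 1 alone solves the problem. Its number of single-service problems does not depend on the accuracy. The nested bi-section search of Wang and Wang (2016) solves $O(|R_v|\log M_v\,\log(M_v\Delta_\theta/\epsilon))$ of them, where $\Delta_\theta$ is the initial range of the marginal value of a ship. This particular saving comes from (T3). Corollary 1 is what allows (T3) to be used with calendars.

### 5.4. Services joined by transshipment links

Let $\kappa\ge1$, and let $\Phi$ refer to the block of linked services. There are at most $2\kappa$ such services, so the vector $z$ of this block has dimension $d\le3\kappa$.

For $\mu\ge0$, the successive differences of $\Psi_v$ are obtained by merging the nondecreasing sequences of differences of the $C_r$, $r\in S_v$. Hence $\Psi_v$ is convex. It is nonincreasing because of the dummy service. Extend it to negative integers by

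$$\Psi_v(\mu)=\Psi_v(0)+\bigl(\Omega+\Psi_v(0)-\Psi_v(1)\bigr)|\mu|.$$

The extension is convex and charges at least $\Omega$ for each missing ship. Define

$$\Theta(z)=\Phi(z)+\sum_{v\in V}\Psi_v\Bigl(M_v-\sum_{\text{linked }r\in R_v}m_r\Bigr). \tag{6}$$

**Algorithm 2: Solving the discrete version of [P]**

**Step 1.** If $\kappa=0$, run Algorithm 1 with $\mu=M_v$ for each type in use, and go to Step 3.

**Step 2.** Take a ball that contains all $z$ allowed by (A2). Minimize $\Theta$ over its integer points by (T4), evaluating (6) by Lemma 4 and Algorithm 1.

**Step 3.** If the total cost found exceeds $W$, report that [P] is infeasible. Otherwise return the allocations and schedules that attain it.

**Lemma 6.** *Algorithm 2 solves the discrete version of [P] within the bounds of Theorem 1.*

*Proof.* For $\kappa=0$, the problem separates by ship type, so Section 4.1 and Lemma 5 apply. Concavity of the logarithm gives

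$$\sum_{v:R_v\ne\emptyset}|R_v|\log(2+M_v/|R_v|)\le|R|\log(2+M/|R|),$$

which yields the stated count.

Now let $\kappa\ge1$. Each $\Psi_v$ extends to a convex function on $\mathbb R$ by linear interpolation. Hence $\Theta$ satisfies the inequality of Theorem 2. For points as in (T4), we have $(1+\sum_s a_s)\,y=y'+\sum_s a_sy^s$, and so

$$\Bigl(1+\sum_s a_s\Bigr)\Theta(y)\le\Theta(y')+\sum_s a_s\Theta(y^s)\le\Theta(y')+\sum_s a_s\Theta(y).$$

Thus $\Theta$ is discrete convic. The ball can be chosen with a radius of polynomial encoding length, and each evaluation of $\Theta$ takes polynomial time. The running time follows from (T4).

Every feasible solution costs at most $W$, and at least the value of $\Theta$ at its own vector $z$. Conversely, each value of $\Theta$ is the penalized cost of a solution assembled during its evaluation. If that solution violates an activity bound or a fleet limit, the value is at least $\Omega-W>W$. Step 3 is therefore correct. □

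### 5.5. Continuous time

*Proof of Theorem 1.* Lemma 6 covers the discrete version. For the continuous version, let $T=N+|A|$ be the number of terms in (2), and choose a positive integer $Q\ge2T\Lambda/\epsilon$.

Take any feasible $(x,z)$ and round every $x_i$ down to a multiple of $1/Q$. Each call stays in its window, since window endpoints are integers. Each duration $\tau$ becomes $\lfloor Q\tau\rfloor/Q$ or $\lceil Q\tau\rceil/Q$, so its integer bounds still hold. The cost rises by at most $T\Lambda/Q\le\epsilon/2$. Dividing each tick into $Q$ parts therefore gives a discrete instance that is feasible exactly when the continuous one is. Its optimal cost is higher by at most $\epsilon/2$.

It remains to make the costs rational while keeping them convex. Let $H$ be the largest of $P$ and all $|l_e|$ and $|u_e|$, measured in the new ticks. For each activity cost or window tariff $g$, let $\hat g(s)$ be a deterministic rational evaluation with error at most $\eta$. Replace $g(s)$ by

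$$\hat g(s)+2\eta s^2.$$

For tariffs, do this on $[0,P]$ and then repeat weekly. The evaluation error lowers a second difference by at most $4\eta$, and the quadratic term adds $4\eta$. The new function is thus convex on the integers. It differs from $g$ by at most $\eta(1+2H^2)$.

Choose $\eta$ so that $2T\eta(1+2H^2)\le\epsilon/2$, increase $W$ by one, and apply Lemma 6. The solution is feasible for the continuous problem and is within $\epsilon$ of its optimal cost. The numbers $Q$, $H$ and $\eta$ can all be taken of polynomial encoding length. □

### 5.6. The number of links cannot be unrestricted

**Theorem 4.** *For unrestricted $\kappa$, solving either version of [P] to additive error 1 is strongly NP-hard. This holds with one ship type, two calls per service, no calendars, and fuel exponent $b=2$. Under the Exponential Time Hypothesis, no algorithm for this task runs in time $2^{o(\kappa)}$ times a polynomial.*

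*Proof.* Take a graph with $\nu$ vertices. Set $P=2$, $M=2\nu$, the charter cost to 1, and all port times to zero. For each vertex, create a service between a common hub and a port of its own. Each leg has duration $\tau\in[1,2]$ and cost $4/\tau^2$.

A service then has two options. With one ship, both legs last one tick and the cost is 9. With two ships, both last two ticks and the cost is 4.

For each edge $rs$, oriented arbitrarily, add a link from the hub call of $r$ to that of $s$. It has zero cost, duration in $[0,2]$ and offset in $[-1,1]$. Impose a limit of three ticks on the cargo route formed by the inbound leg of $r$, this link, and the outbound leg of $s$.

This limit prevents $r$ and $s$ from both having two ships. Conversely, suppose that the services with two ships form an independent set. Placing all hub calls at time zero, with zero offsets, then satisfies every limit.

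The optimal cost is therefore $9\nu-5k$, where $k$ is the maximum size of an independent set, and $\kappa$ is the number of edges. Computing $k$ is NP-hard. Under the Exponential Time Hypothesis it cannot be done in time subexponential in the number of edges (Impagliazzo et al., 2001). □

## 6. Numerical examples

We give two examples that can be checked by hand. We have not run computational experiments.

### 6.1. Calendars can change the allocation

Two services share six ships. Each has two legs, and each leg takes at least half a week. Port times and charter costs are zero. A leg that takes $t$ weeks costs $36/t^2$ on service 1 and $18/t^2$ on service 2. Both calls of service 1 must start at the beginning of a week, while service 2 has no calendar.

Table 1: Optimal service costs with hard activity bounds

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $C_1^0(m)$ | 288 | 72 | 32 | 18 | 11.52 | 8 |
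| $C_1(m)$ | $\infty$ | 72 | 45 | 18 | 13 | 8 |
| $C_2(m)$ | 144 | 36 | 16 | 9 | 5.76 | 4 |

Without the calendar, the best allocation is $(3,3)$, at cost 48. With the calendar, that allocation costs 61, and the best one is $(4,2)$, at cost 54.

The successive savings on service 1 are $27,27,5,5$, in agreement with Corollary 1. The ties show that calendars can destroy the strict convexity proved by Wang and Wang (2016).

### 6.2. The bound in Theorem 3 is attained

Take one service with $n$ legs and a fleet of $n$ ships. Each leg takes at least $1/n$ of a week, and chartering is the only cost. Without calendars, one ship is optimal. If every call must start at the beginning of a week, each leg takes at least a week and $n$ ships are needed. Exactly $n-1$ ships are reassigned.

## 7. Concluding comments

Sailing speed optimization with a shared fleet remains solvable in polynomial time under arbitrary weekly berth windows with convex tariffs. The solution is exact on a time grid with rational costs and $\epsilon$-optimal in continuous time. The reason is that one extra ship adds exactly one period of the calendars to a round trip. Schedules with different numbers of ships can therefore be recombined without changing the times of the week that they use.

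The same principle handles transit time limits across a bounded number of transshipment links. The best dependence on $\kappa$ is left open between the bounds of Theorems 1 and 4. It would also be useful in practice to replace the general submodular minimization in Lemma 4 by a direct network flow method.
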